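\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Solving All Regression Models of a Gaussian Network\\ With the Fewest Rotations and Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score based learning of a Gaussian network on $m$ variables calls for the regression of every variable on every set of other variables. Alipourfard and Gao obtained the required QR decompositions (QRDs) from one initial QRD with $2^m-m-1$ Givens rotations, and showed that no sequence of adjacent column swaps is shorter. We extend this theorem to any number of processors and to all algebraic algorithms. From $p$ initial QRDs, exactly $T(m,p)=\sum_k\max\{\binom mk-p,0\}$ rotations are needed. This number is attained without communication, and no algorithm built from arithmetic operations and square roots can form the triangular factors with fewer square roots. When processors can share factors, the optimal parallel time is exactly $\lceil T(m,p)/p\rceil$ for all $p$ up to $2^{(0.811\ldots-o(1))m}$. For the regression coefficients and residual sums of squares themselves, we determine the minimum number of additions exactly and the minimum number of multiplicative operations asymptotically. If residual cross-products and determinants are also required, we determine the minimum total number of operations exactly.
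\end{abstract}

\section{Introduction}
A Bayesian network (BN) describes a joint distribution through the conditional distribution of each variable given its parents in a directed acyclic graph. In a Gaussian network these conditional distributions are linear regressions. Exact score based learning therefore begins by fitting one regression for each \emph{family}, that is, for each child together with a candidate parent-set \cite{SM}. A network with $m$ nodes has $m2^{m-1}$ families, with
\[
N=m(m-1)2^{m-2}
\]
regression coefficients in total. We assume $m\ge2$ throughout.

In this paper we ask how much work these regressions require when no particular numerical method is prescribed. We first count the transformations needed to form a triangular factor for every parent-set from $p$ initial QR decompositions (QRDs). The answer is
\begin{equation}\label{eq:T}
T(m,p)=\sum_{k=0}^{m}\max\Bigl\{\binom mk-p,\;0\Bigr\}.
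\end{equation}
This many Givens rotations suffice (Theorem~\ref{thm:alg}), even if $p$ processors keep one matrix each and never communicate (Theorem~\ref{thm:walks}). Every algebraic algorithm needs this many square roots (Theorem~\ref{thm:roots}). With shared factors, the rotations can be scheduled in the optimal $\lceil T(m,p)/p\rceil$ rounds for exponentially large $p$ (Theorem~\ref{thm:rounds}).

We then drop the requirement that triangular factors be formed at all. The minimum number of additions needed to solve all the models is exactly $N/2-\binom m2+2^m-m-1$, and the minimum number of multiplicative operations is $N+\Theta(m2^m)$ (Theorem~\ref{thm:flops}).

\subsection{Previous Work}
The closest work is that of Alipourfard and Gao \cite{AG}, which builds on Givens methods for all-subset regression \cite{Clarke,SB}. Their greedy sequence has $2^m-m-1=T(m,1)$ adjacent column swaps and costs about $3m2^m$ flops, not counting the solution of the triangular systems. They prove it optimal among sequences of adjacent swaps. Their argument does not cover algorithms that store several factors, rotate non-adjacent rows, or use other transformations. For $p$ processors they give the lower bound $2^m-1-mp$ on the total number of swaps. When $p$ is a power of two, they give a scheme with $2^m-p(m+1-\log_2p)$ swaps.

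Other all-subset methods can be adapted to the problem. Sweeping a symmetric tableau in Gray code order \cite{STF} yields all coefficients with about $2N$ multiplications and $2N$ additions. If only residual sums of squares are wanted, one can compute all principal minors in $O(2^m)$ flops and take ratios. The minors can be found by Schur complements \cite{FW,GT} or by the dropping columns algorithm \cite{GK}. Thus $m2^{m-1}+O(2^m)$ flops for the scores alone follows from known work, and we do not claim that upper bound as new.

Our constructions use the symmetric chain decomposition of de Bruijn, Tengbergen and Kruyswijk \cite{BTK} and its description by brackets, due to Greene and Kleitman \cite{GrK}. Attaching each chain to a longer one is an idea from the Venn diagram construction of Griggs, Killian and Savage \cite{GKS}. Single swap sequences that meet every subset once have been studied as facet-Hamiltonian paths and cycles of the permutahedron \cite{ACFKL,BBM}. Our lower bounds use three standard invariants: field degree, linear dimension and multiplicative rank. See \cite{BCS,Pip} for background on such arguments. What we add is that these invariants can be evaluated for the present problem, and that algorithms meet the resulting bounds.

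\subsection{Retriangularization with Givens Rotations}
Let $V=\{1,\dots,m\}$ index the columns of a data matrix $X$ of full column rank, and let $G=X^\top X=(g_{ij})$. Each order of $V$ has a triangular factor $R$. A \emph{prefix} of an order is the set of its first $k$ variables, for some $k$. If $S$ is a prefix, the leading block of $R$ is a triangular factor of $G_{SS}$, and $R$ solves every family with parent-set $S$.

As in \cite{AG}, a \emph{GRC operation} swaps columns $k$ and $k+1$ and restores triangular form by a Givens rotation of rows $k$ and $k+1$. It takes one square root and $O(m)$ other operations. It changes only the prefix of size $k$.

\subsection{Regressions and Minors}
Write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. Put $\Delta_S=\det G_{SS}$, with $\Delta_\emptyset=1$. For $i,j\notin S$, the residual cross-product is $\sigma_{ij|S}=g_{ij}-G_{iS}G_{SS}^{-1}G_{Sj}$. Its numerator is the polynomial
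\begin{equation}\label{eq:minor}
\Delta_{ij|S}=\Delta_S\,\sigma_{ij|S}=g_{ij}\Delta_S-G_{iS}\operatorname{adj}(G_{SS})G_{Sj},
\end{equation}
and $\Delta_{jj|S}=\Delta_{S+j}$. In the regression of $j$ on $S$, the residual sum of squares and the coefficient of $i\in S$ are
\begin{equation}\label{eq:ratios}
\sigma_{jj|S}=\frac{\Delta_{S+j}}{\Delta_S},\qquad
\beta_i(j|S)=(G_{SS}^{-1}G_{Sj})_i=\frac{\sigma_{ij|S-i}}{\sigma_{ii|S-i}}=\frac{\Delta_{ij|S-i}}{\Delta_S}.
\end{equation}
We also use the classical recursions of Yule and Cochran \cite{Yule,Cochran}. For $l\notin S$ and $j\notin S+l$,
\begin{align}
\sigma_{ij|S+l}&=\sigma_{ij|S}-\sigma_{il|S}\,\beta_l(j|S+l) &&(i\notin S+l),\label{eq:sigma}\\
\beta_i(j|S+l)&=\beta_i(j|S)-\beta_i(l|S)\,\beta_l(j|S+l) &&(i\in S).\label{eq:beta}
\end{align}

\section{Problem Definition}
Consider a network with four nodes and an initial QRD in the order $1234$. The following swaps make every subset a prefix. The new prefix is underlined at each step.
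\begin{equation}\label{eq:example}
\begin{array}{l}
1234\to\underline{2}134\to\underline{23}14\to\underline{234}1\to\underline{24}31,\\[2pt]
1234\to\underline{13}24\to\underline{3}124\to\underline{314}2\to\underline{34}12,\\[2pt]
1234\to\underline{124}3\to\underline{14}23\to\underline{4}123.
\end{array}
\end{equation}
There are eleven swaps, and no factor is more than four swaps from the initial one. A second initial QRD, in the order $2341$, would remove three swaps and leave $8=T(4,2)$. We want to know whether a different kind of algorithm could do better.

An \emph{algebraic algorithm} is a finite sequence of operations $+,-,\times,\div,\sqrt{\ }$, applied to inputs, real constants and earlier results. Storage is unrestricted. We call $+$ and $-$ \emph{additions}, and the other three \emph{multiplicative operations}.

Our lower bounds only assume correctness on some nonempty open set of positive definite matrices $G$. They therefore also hold for finite programs that branch on comparisons, since one path through such a program is followed on an open set. By shrinking this set to a ball, one operation at a time, we may assume that each computed value is analytic and is either identically zero or nowhere zero. All values then lie in one field, the field of fractions of the analytic functions on the ball. The $g_{ij}$ are algebraically independent in this field.

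We study two problems.
\begin{itemize}
\item \textbf{Problem I (Factors).} The inputs are the $R$ factors of $p$ orders of our choice, called \emph{seeds}. Produce a triangular factor of $G_{SS}$, in some order of $S$, for every nonempty proper subset $S$ of $V$. As in \cite{AG}, the cost of the seeds is not counted.
\item \textbf{Problem II (Regressions).} The input is the $R$ factor of the order $1,\dots,m$. Produce the \emph{regression table}, which consists of all $N$ coefficients $\beta_i(j|S)$ and all $m2^{m-1}$ values $\sigma_{jj|S}$.
\end{itemize}
The \emph{complete table} also contains the $N/2$ values $\sigma_{ij|S}$ with $i<j$, and the $2^m-m-1$ determinants $\Delta_S$ with $|S|\ge2$. It describes the joint regression of $V\setminus S$ on $S$ for every $S$.

\section{A Bracketing Algorithm Using Givens Rotations}
Write a subset of $V$ as a binary word, and read $0$ as an opening bracket and $1$ as a closing bracket. After the brackets are matched, the unmatched letters read $1\cdots10\cdots0$. Replacing them by stars gives a \emph{pattern}, which is a word $u_0*u_1*\cdots*u_h$ in which every $u_i$ is a balanced, possibly empty, bracket word. The \emph{level} of a pattern is its number $k$ of matched pairs, so that $h=m-2k$.

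Let $A$ be the set of positions of the $1$s in a pattern, and let $x_1<\dots<x_h$ be the positions of its stars. The subsets with this pattern form the chain
\[
A,\quad A+x_1,\quad\dots,\quad A+x_1+\dots+x_h.
\]
These chains partition the subsets of $V$ \cite{GrK}. A chain of level $k$ has $s_k=m-2k+1$ members, one of each size from $k$ to $m-k$. Hence, for $k\le m/2$, exactly $\binom mk$ patterns have level at most $k$.

A \emph{successor} of a pattern is obtained by replacing two consecutive stars $x_j,x_{j+1}$ by $0,1$. A pattern of level $k<m/2$ has $m-2k-1$ successors. A pattern of level $k+1$ has between $1$ and $k+1$ \emph{predecessors}, one for each outermost matched pair.

An order \emph{fits} a pattern if it lists $A$ first, then $x_1,\dots,x_h$, and then the remaining variables. Algorithm~\ref{alg} passes from an order that fits a pattern to an order that fits a successor. For $m=4$ and $p=1$ it can produce (\ref{eq:example}).

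\begin{algorithm}[ht]
\caption{BracketSwaps$(m,p)$}\label{alg}
\begin{algorithmic}
\STATE Take $p$ patterns of the lowest levels, or all patterns if there are fewer than $p$.
\STATE For each of them, take as a seed an order that fits it.
\STATE Assign to every other pattern one of its predecessors.
\FOR{each non-seed pattern, after its assigned predecessor}
\STATE Copy the factor of the predecessor, whose stars are $x_1<\dots<x_h$.
\STATE Let $x_j,x_{j+1}$ be the two stars that are replaced, and swap these two columns by GRC.
\STATE Move $x_{j+1}$ to the left past $x_{j-1},\dots,x_1$ by GRC operations.
\STATE Move $x_j$ to the right past $x_{j+2},\dots,x_h$ by GRC operations.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{depth} of a factor is the number of GRC operations between it and its seed.

\begin{theorem}\label{thm:alg}
For all $m$ and $p$, and for any assignment of predecessors, Algorithm~\ref{alg} solves Problem I with exactly $T(m,p)$ GRC operations. Every factor has depth at most $\lfloor m^2/4\rfloor$.
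\end{theorem}

\begin{proof}
One pass of the loop makes $h-1$ swaps and puts the stars of the predecessor in the order
\[
x_{j+1},\ x_1,\dots,x_{j-1},\ x_{j+2},\dots,x_h,\ x_j .
\]
The resulting order fits the successor. Each of the $h-1$ boundaries inside this block is used for exactly one swap. The swaps therefore create the final prefixes of sizes $|A|+1,\dots,|A|+h-1$, one each. These are the members of the successor's chain.

It follows that every subset becomes a prefix, and that there is one swap for each subset outside the seed chains. The seed chains are the longest ones, so they contain $\min\{p,\binom mk\}$ sets of size $k$. This gives (\ref{eq:T}). The depth is at most $\sum_{k=1}^{\lfloor m/2\rfloor}s_k=\lfloor m^2/4\rfloor$.
\end{proof}

A depth-first traversal stores at most $\lfloor m/2\rfloor+1$ matrices at a time. Depth matters because rounding errors accumulate along consecutive rotations. The last factor in the greedy sequence of \cite{AG} has depth $2^m-m-1$. For $p=1$, no scheme of GRC operations has smaller maximum depth than ours: before the last $\lfloor m/2\rfloor$ variables of the seed can form a prefix, each must pass the other $\lceil m/2\rceil$.

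\section{Optimality of the Bracketing Algorithm}
In this section we show that $T(m,p)$ is a lower bound for all algebraic algorithms. A triangular factor of $G_{SS}$ reveals $\sqrt{\Delta_S}$, and we will see that these square roots are independent of one another. The first step is a well-known irreducibility property, which we prove for completeness.

\begin{lemma}\label{lem:irr}
The polynomials $\Delta_S$ with $S\ne\emptyset$, and $\Delta_{ij|S}$ with $i<j$, are irreducible in $\mathbb R[g_{ij}:i\le j]$. No two of them are proportional.
\end{lemma}

\begin{proof}
We show by induction on $|S|$ that $\Delta_{ij|S}$ is irreducible for $i\le j$. For $S=\emptyset$ it is a variable. Otherwise, by (\ref{eq:minor}), it has degree one in $g_{ij}$ with leading coefficient $\Delta_S$. This coefficient equals $\Delta_{ll|S-l}$ for $l\in S$, so it is irreducible by induction. The remaining term of (\ref{eq:minor}) is nonzero, as is seen at $G_{SS}=I$. It has degree $|S|-1$ in the entries of $G_{SS}$, so $\Delta_S$ does not divide it. A polynomial of degree one with coprime coefficients is irreducible.

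The indices that occur in $\Delta_S$ are those of $S$. The indices that occur in $\Delta_{ij|S}$, for $i<j$, are those of $S+i+j$. In both cases the diagonal variables that occur are exactly the $g_{ll}$ with $l\in S$. These two sets distinguish the polynomials.
\end{proof}

\begin{theorem}\label{thm:roots}
For every choice of $p$ seeds, every algebraic algorithm for Problem I takes at least $T(m,p)$ square roots.
\end{theorem}

\begin{proof}
Let $K=\mathbb R(g_{ij}:i\le j)$, and let $\mathcal P$ be the collection of nonempty prefixes of the seeds. If a seed has order $\pi$ and prefixes $P_0,\dots,P_m$, then its entries are
\[
r_{kl}=\pm\,\Delta_{\pi_k\pi_l|P_{k-1}}\big/\sqrt{\Delta_{P_{k-1}}\Delta_{P_k}}\qquad(k\le l).
\]
So the inputs lie in $K_0=K(\sqrt{\Delta_S}:S\in\mathcal P)$, which has degree at most $2^{|\mathcal P|}$ over $K$. Arithmetic operations do not enlarge a field, and a square root at most doubles its degree. If the algorithm takes $q$ square roots, all its values lie in a field $K_1\supseteq K_0$ with $[K_1:K]\le2^{|\mathcal P|+q}$.

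A triangular factor of $G_{SS}$ has determinant $\pm\sqrt{\Delta_S}$. Since also $V\in\mathcal P$, the field $K_1$ contains $\sqrt{\Delta_S}$ for all $2^m-1$ nonempty sets $S$.

We now use a standard fact of Kummer theory \cite[Ch.~VI, \S8]{Lang}. If no nonempty subproduct of $f_1,\dots,f_n$ is a square in a field $K$ of characteristic zero, then $[K(\sqrt{f_1},\dots,\sqrt{f_n}):K]=2^n$. By Lemma~\ref{lem:irr} and unique factorization, this applies to the $\Delta_S$. Hence $|\mathcal P|+q\ge2^m-1$. The seeds have at most $\min\{p,\binom mk\}$ prefixes of size $k$, so
\[
q\ \ge\ \sum_{k=1}^m\Bigl(\binom mk-\min\Bigl\{p,\binom mk\Bigr\}\Bigr)=T(m,p).\qedhere
\]
\end{proof}

A Givens rotation that annihilates an entry takes one square root, whichever two rows it acts on. The same is true of a Householder reflection, a Gram--Schmidt step and a Cholesky step. No combination of these can therefore use fewer steps than Algorithm~\ref{alg}. The optimality theorem of \cite{AG} is the case $p=1$, restricted to a single sequence of GRC operations. Square-root-free methods do not form the factors of Problem I. They are covered by the next section.

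\section{Algorithmic Complexity Analysis}
We now count the individual operations in Problem II. Put
\[
A(m)=\frac N2-\binom m2+2^m-m-1,\qquad M(m)=\frac{3N}2+m2^{m-1}+2^m-m-1 .
\]
Note that $M(m)$ is the number of entries of the complete table.

\begin{theorem}\label{thm:flops}
The following minima are taken over all algebraic algorithms.
\begin{enumerate}
\item[(a)] The minimum number of additions for the regression table is exactly $A(m)$.
\item[(b)] The minimum number of multiplicative operations for the regression table is at least $N+m2^{m-1}$ and at most $N+O(m2^m)$.
\item[(c)] For the complete table, the two minima are exactly $A(m)$ and $M(m)$, and one algorithm attains both. The minimum total number of operations is thus
\[
(m^2+4)2^{m-1}-\binom m2-2m-2 .
\]
\end{enumerate}
\end{theorem}

We first describe the algorithms and then prove the lower bounds.

\paragraph{Upper bound in (b).}
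Run Algorithm~\ref{alg} with $p=1$. The rotations cost $O(m2^m)$ operations. Suppose that a swap creates the prefix $S+l$, with $l$ in position $k$. The set $S$ was a prefix before the swap, so its models are already solved. Let $r_{kj}$ denote the entry of row $k$ in the column of variable $j$. For each $j\notin S+l$ we compute
\[
\beta_l(j|S+l)=r_{kj}/r_{kl},\qquad \sigma_{jj|S+l}=\sigma_{jj|S}-r_{kj}^2,
\]
and obtain the other coefficients from (\ref{eq:beta}). The prefixes of the seed are treated in the same way, after the $g_{jj}$ have been formed in $O(m^2)$ operations. Each further entry of the table costs one multiplicative operation and at most one addition. Both counts are $N+O(m2^m)$.

\paragraph{Upper bounds in (a) and (c).}
We compute the complete table by a recursion on cross-products. Write $[k]=\{1,\dots,k\}$. For $0\le k<i\le j$, the input satisfies
\[
\sigma_{ij|[k]}=\sum_{l=k+1}^{i}r_{li}r_{lj}.
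\]
Accumulate these sums for $k=i-1,\dots,0$. This takes $i$ multiplications and $i-1$ additions. We charge one multiplication to each of these entries, and one addition to each entry with $k\ge1$.

Next, for $s=1,\dots,m-1$, carry out the following steps. Each step is completed for all sets $S$ of size $s$ before the next step begins. Put $l=\max S$.
\begin{enumerate}
\item Compute each $\beta_i(j|S)=\sigma_{ij|S-i}/\sigma_{ii|S-i}$.
\item Compute each $\sigma_{ij|S}$ with $i<j$ or $i=j>l$, unless it is already known. By (\ref{eq:sigma}) it equals $\sigma_{ij|S-l}-\sigma_{il|S-l}\,\beta_l(j|S)$.
\item For $j>l$, compute $\Delta_{S+j}=\Delta_S\,\sigma_{jj|S}$. Here $\Delta_{\{l\}}=g_{ll}$.
\item For $j<l$ with $j\notin S$, compute $\sigma_{jj|S}=\Delta_{S+j}/\Delta_S$.
\end{enumerate}
Every entry of the complete table costs exactly one multiplicative operation, for a total of $M(m)$. One addition is charged to each $\sigma_{ij|S}$ with $S\neq\emptyset$ and $i<j$, and there are $N/2-\binom m2$ of these. One addition is charged to each $\sigma_{jj|S}$ with $S\ne\emptyset$ and $j>\max S$, and there are $2^m-m-1$ of these. The total is $A(m)$.

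\paragraph{Lower bound on additions.}
Consider the multiplicative group generated by the inputs and the nonzero values computed so far, modulo nonzero real constants. Its rank is at most $\binom{m+1}2$ at the start. A product or a quotient leaves the group unchanged. A square root leaves the rank unchanged. An addition raises the rank by at most one.

Suppose the algorithm computes the regression table. By (\ref{eq:ratios}), each $\Delta_S$ is a product of residual sums of squares, and $\Delta_{ij|S}=\beta_i(j|S+i)\,\Delta_{S+i}$. So the final group contains all $2^m-1+N/2$ polynomials of Lemma~\ref{lem:irr}. They are multiplicatively independent by unique factorization. The number of additions is therefore at least
\[
2^m-1+\frac N2-\binom{m+1}2=A(m).
\]

\paragraph{Lower bound on multiplicative operations.}
Consider the real vector space spanned by $1$, the inputs and the values computed so far. An addition leaves it unchanged, and any other operation raises its dimension by at most one. By the following lemma, each entry of either table requires a multiplicative operation of its own. This completes the proof of Theorem~\ref{thm:flops}.

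\begin{lemma}\label{lem:lin}
The constant $1$, the inputs $r_{ij}$ with $i\le j$, and the entries of the complete table are linearly independent over $\mathbb R$.
\end{lemma}

\begin{proof}
A linear relation is an identity of rational functions of $R$. Replacing $R$ by $-R$ fixes $G$ and negates the inputs, so the inputs have coefficient zero. What remains is an identity of rational functions of $G$.

Fix $S\ne\emptyset$. Let $c_{ij}$ be the coefficient of $\beta_i(j|S)$ in the relation, and let $e_{ij}$ be that of $\sigma_{ij|S}$. The sum of these terms is a polynomial plus $Q/\Delta_S$, where
\[
Q=\sum_{i\in S,\ j\notin S}c_{ij}\bigl(\operatorname{adj}(G_{SS})G_{Sj}\bigr)_i
-\sum_{i\le j,\ i,j\notin S}e_{ij}\,G_{iS}\operatorname{adj}(G_{SS})G_{Sj}.
\]
By Lemma~\ref{lem:irr}, every other term of the relation has a denominator coprime to $\Delta_S$. Hence $\Delta_S$ divides $Q$. But $Q$ has degree less than $|S|$ in the entries of $G_{SS}$, so $Q=0$. Setting $G_{SS}=I$ gives
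\[
\sum c_{ij}\,g_{ij}-\sum e_{ij}\sum_{l\in S}g_{il}g_{lj}=0 .
\]
The monomials here are distinct, so all $c_{ij}$ and $e_{ij}$ vanish.

This leaves only $1$, the $g_{ij}$, and the $\Delta_U$ with $|U|\ge2$. These are independent, because the monomial $\prod_{i\in U}g_{ii}$ occurs in $\Delta_U$ alone.
\end{proof}

Table~\ref{tab} compares the leading terms. Both of our algorithms use half as many operations as sweeping. The saving over back substitution is due to (\ref{eq:beta}), which could also be combined with the greedy sequence.

\begin{table}[ht]
\caption{Leading terms of the cost of the regression table. The bold entries are optimal.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
Algorithm & Multiplicative operations & Additions\\
\hline\hline
Greedy swaps \cite{AG} with back substitution & $m^32^m/16$ & $m^32^m/16$\\
Symmetric sweeps in Gray code order \cite{STF} & $m^22^m/2$ & $m^22^m/2$\\
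BracketSwaps with (\ref{eq:beta}) & $\boldsymbol{m^22^m/4}$ & $m^22^m/4$\\
Cross-product recursion & $3m^22^m/8$ & $\boldsymbol{m^22^m/8}$\\
\hline
Lower bound for all algorithms & $m^22^m/4$ & $m^22^m/8$\\
\hline
\end{tabular}
\end{table}

\paragraph{Scores only.}
Algorithm~\ref{alg} also attains the optimal leading term when only the $\sigma_{jj|S}$ are wanted. It is then enough to keep the diagonal block of $R$ on the star positions, since later swaps stay inside that block. A new prefix $S+l$ of size $k$ has $\Delta_{S+l}=\Delta_S\,r_{kl}^2$, where $r_{kl}$ is the diagonal entry in the column of $l$. A chain $C$ thus costs $O(|C|^2)$ operations. Counting pairs of sets in a common chain by their sizes gives
\[
\sum_C|C|^2=\sum_{k,k'}\min\Bigl\{\binom mk,\binom m{k'}\Bigr\}
\le2\sum_k\binom mk\bigl(|m-2k|+1\bigr)\le2(\sqrt m+1)2^m,
\]
where the last step is the Cauchy--Schwarz inequality. One division per family in (\ref{eq:ratios}) then gives all the scores in $m2^{m-1}+O(\sqrt m\,2^m)$ operations. The leading term is one sixth of the cost of the rotations in \cite{AG}, and Lemma~\ref{lem:lin} shows that it cannot be lowered.

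\section{Parallelization}
We return to Problem I with $p$ processors. We first treat the setting of \cite{AG}, in which each processor applies one sequence of GRC operations to its own seed. We then allow processors to share factors and minimize the elapsed time.

\subsection{Independent Processors}
\begin{theorem}\label{thm:walks}
For all $m$ and $p$, there are $p$ seeds and $p$ sequences of adjacent swaps, of total length $T(m,p)$, in which every subset of $V$ occurs as a prefix.
\end{theorem}

\begin{proof}
A \emph{block} is a triple $(A,w,Z)$. Here $A$ and $Z$ are sets of variables, $w$ is a list of distinct variables, the three are disjoint, and $2|A|+|w|+|Z|=m$. The members of the block are the sets $A\cup P\cup Y$, where $P$ is a prefix of $w$ and $Y\subseteq Z$. Their sizes run from $|A|$ to $m-|A|$, and each extreme size occurs once. We call $|A|$ the level of the block. A block with $Z=\emptyset$ is a chain.

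\emph{Covering one block.} Suppose the block has $f$ members, and let $n=|w|+|Z|$, so that $n+1$ sizes occur. We claim that one processor can visit all members with $f-n-1$ swaps. It keeps $A$ at the front and permutes only the next $n$ variables, which are those of $w$ and $Z$.

If $Z=\emptyset$, no swap is needed. To add a variable $x$ to $Z$, use the reflection construction (see \cite{BBM}, and the similar recursion in \cite{AG}). Run the old sequence with $x$ just behind the $n$ variables, move $x$ in front of them, and run the old sequence backwards. This visits every old member both with and without $x$. It takes $2(f-n-1)+n=2f-(n+1)-1$ swaps, which proves the claim.

Consequently, a partition of all subsets into blocks, of which $n_k$ have a member of size $k$, can be covered with $\sum_k\bigl(\binom mk-n_k\bigr)$ swaps. It remains to find a partition into at most $p$ blocks with $n_k=\min\{p,\binom mk\}$ for all $k$.

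\emph{Choosing the blocks.} For $x\in Z$, the step of \cite{BTK} partitions $(A,w,Z)$ into
\[
(A,\;wx,\;Z-x)\qquad\text{and}\qquad(A+x,\;w',\;Z-x),
\]
where $w'$ is $w$ without its last entry. The second block is omitted if $w$ is empty. Start with the single block in which $A$ and $w$ are empty and $Z=V$. This settles $p=1$. For $p>1$, repeatedly apply the step to a block of least level among those with $Z\ne\emptyset$. Stop when there are $p$ blocks, or when every block has $Z=\emptyset$.

In the second case all blocks are chains, so $n_k=\binom mk$ for all $k$. In the first case, let $\ell$ be the level of the last block processed. The levels processed never decrease. Hence all blocks have level at most $\ell+1$, and those of level less than $\ell$ are chains. For $k\le\ell$ or $k\ge m-\ell$, each block has at most one member of size $k$, so $n_k=\binom mk$. For $\ell<k<m-\ell$, each block has a member of size $k$, so $n_k=p$. Since always $n_k\le\min\{p,\binom mk\}$, equality holds in every case.
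\end{proof}

By Theorem~\ref{thm:roots}, this total is optimal for every $p$. The individual sequences may have very different lengths.

\subsection{Processors Sharing Their Factors}
Suppose now that, in each \emph{round}, each processor may apply one GRC operation to a copy of a seed or of a factor from an earlier round.

\begin{theorem}\label{thm:rounds}
Let $m\ge12$ and $p\le\frac1m\binom m{\lfloor m/4\rfloor-2}$. Then $p$ processors with $p$ seeds can solve Problem I in $\lceil T(m,p)/p\rceil$ rounds. No algebraic algorithm with $p$ seeds and at most $p$ square roots per round takes fewer rounds.
\end{theorem}

By Stirling's formula the bound on $p$ is $2^{(H(1/4)-o(1))m}$, where $H$ is the binary entropy and $H(1/4)=0.811\ldots$.

\begin{proof}
The lower bound follows from Theorem~\ref{thm:roots}. For the upper bound we use Hu's scheduling theorem \cite{Hu}, with time reversed. It concerns unit tasks that form a rooted forest, where each task must follow the one above it and roots have depth $1$. Let $\nu_t$ be the number of tasks of depth greater than $t$. The theorem states that $p$ processors can finish in $\tau$ rounds if and only if $\nu_t\le p(\tau-t)$ for every $t\ge0$ with $\nu_t>0$.

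The $T=T(m,p)$ operations of Algorithm~\ref{alg} form such a forest, of depth at most $m^2/4$. Let $F(t)$ be the number of operations of depth at most $t$. We will assign the predecessors so that
\begin{equation}\label{eq:wide}
F(t)\ge pt\qquad\text{for all integers }0\le t\le m^2/4 .
\end{equation}
Whenever $\nu_t>0$, this gives $\nu_t=T-F(t)\le p(\lceil T/p\rceil-t)$, as required.

Put $b=\lfloor m/4\rfloor$. Since $p<\binom m{b-2}$, there is an $a$ with $1\le a\le b-2$ and $\binom m{a-1}\le p<\binom ma$. The seed patterns are all those of level less than $a$, together with $q=p-\binom m{a-1}$ patterns of level $a$. The number of patterns of level $a$ is $c=\binom ma-\binom m{a-1}$. As $a\le m/4$, we have $c\ge\binom m{a-1}$, and so $c+q\ge p$.

Let $a\le k<b$. Each pattern of level $k$ has $m-2k-1\ge2(k+1)$ successors, and each successor has at most $k+1$ predecessors. Any $r$ patterns of level $k$ thus have at least $2r$ successors between them. By Hall's theorem, we can assign predecessors so that every pattern of level $k$ is assigned to at least two of its successors. Do this for each such $k$, and make the remaining assignments arbitrarily.

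Start one path in the forest at each non-seed pattern of level $a$. Start two more for each seed pattern of level $a$, through two successors assigned to it. Continue every path down to the end of a pattern of level $b$. This gives $(c-q)+2q\ge p$ paths. They begin at distinct roots, so they are disjoint. Each contains at least
\[
L=s_{a+1}+\dots+s_b
\]
operations. This proves (\ref{eq:wide}) for $t\le L$.

For larger $t$, note that $s_k>m/2$ for $k\le b$, and hence $s_a\le m<s_{b-1}+s_b$. An operation that belongs to a pattern of level at most $b-2$ therefore has depth at most $s_a+\dots+s_{b-2}\le L$. There are $\binom m{b-2}-p\ge(m-1)p$ non-seed patterns of these levels, each with more than $m/2$ operations. Thus $F(L)\ge pm(m-1)/2\ge pm^2/4$, which proves (\ref{eq:wide}) for the remaining $t$.
\end{proof}

In this range the scheme of \cite{AG} already has the correct leading term $2^m/p$ when $p$ is a power of two. Theorem~\ref{thm:rounds} gives the exact optimum, and does so for every $p$ in the range.

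\section{Conclusion}
We showed that forming the triangular factors of all parent-sets from $p$ initial QRDs takes exactly $T(m,p)$ rotations. The lower bound in Section~4 holds for the square roots of any algebraic algorithm. The constructions in Sections~3 and~6 attain it with depth at most $m^2/4$, or with no communication. With shared factors and $p$ up to about $2^{0.811m}$, they also attain the least possible parallel time. In Section~5 we determined the number of additions for the regression table exactly, its number of multiplicative operations asymptotically, and the total cost of the complete table exactly.

Two questions remain open. Our two optimal counts for the regression table are attained by different algorithms, so its total cost is only known to lie between $(3/2+o(1))N$ and $(2+o(1))N$. We also have not shown that $\lceil T(m,p)/p\rceil$ rounds suffice without sharing, or for $p$ beyond the range of Theorem~\ref{thm:rounds}.

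\end{document}
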